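# No Loss Costs Less than Log-Loss in Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) with log-loss has suboptimality of order $H^2\sqrt{\bar v^\star CN/n}+H^4CN/n$. Here $\bar v^\star$ is the optimal cost, $H$ the effective horizon, $C$ the concentrability coefficient, $N$ the log-size of a Bellman complete class and $n$ the sample size. We show that no other loss improves either term. A single instance forces this suboptimality from every initialization and for every monotone loss, even if the loss is chosen anew in each iteration after seeing the data. We also determine the worst-case rate of every smooth proper loss. Such a loss has a small-cost bound exactly when its curvature lies between constant multiples of $1/y$ and $1/(y(1-y))$.

## 1 Introduction

FQI (Ernst et al., 2005) reduces batch reinforcement learning (RL) to a sequence of regression problems. Ayoub et al. (2024) showed that the loss used in these problems affects the sample complexity. With log-loss, FQI has a *small-cost* bound, whose leading term vanishes with the cost of the optimal policy. They trace the gain to the steepness of log-loss near the ends of the value range.

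Their result does not say whether a further switch of loss would help. A steeper loss, a robust loss or a loss tuned on the data might improve the dependence on the optimal cost. It might also remove the factor $H^4$ from the $1/n$ term, which is the whole bound in the zero-cost tasks that motivate the method.

The closest lower bounds concern squared loss. Foster and Krishnamurthy (2021) show that it has no small-cost bound in one-step problems. Xi and Xie (2026) show that least-squares FQI needs order $H^4$ samples in the worst case. Neither result limits what other losses can achieve when the optimal cost is small.

This paper makes three contributions. *(i)* We prove a lower bound that matches the guarantee of Ayoub et al. (2024) in $\bar v^\star$, $H$, $C$, $N$ and $n$, up to an absolute constant. It holds for all monotone losses at once, without convexity, continuity or properness. *(ii)* We give matching upper and lower bounds for each smooth proper loss, and characterize the losses that have small-cost bounds. *(iii)* As the main tool, we show how to make exact empirical risk minimization over a complete class follow a prescribed sequence of approximate Bellman updates, whatever the loss.

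## 2 Preliminaries

Let $M=(\mathcal S,\mathcal A,P,c,\gamma)$ be a finite discounted Markov decision process (MDP) with initial distribution $\eta_1$, and let $H=1/(1-\gamma)$. Costs are *normalized*: they are nonnegative, and their discounted sum is at most $1$ on every trajectory.

We write $v^\pi$ for the expected discounted cost of a policy $\pi$, and $v^\star,q^\star$ for the optimal value functions. A bar denotes the average over $\eta_1$, as in $\bar v^\pi$ and $\bar v^\star$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f^\wedge(s)=\min_a f(s,a)$, and let $\pi_f$ be a greedy policy. The *targets of $f$* are the numbers $c(s,a)+\gamma f^\wedge(s')$ with $P(s'|s,a)>0$. Their mean over $s'$ is $(\mathcal Tf)(s,a)$.

A distribution on state-action pairs is *admissible* if some possibly nonstationary policy, started from $\eta_1$, induces it at some time step.

## 3 Problem Definition: Batch RL

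An *instance* consists of $M$, $\eta_1$, a data distribution $\mu$ and a finite class $\mathcal F\subset[0,1]^{\mathcal S\times\mathcal A}$, subject to the following assumptions.

**Assumption 3.1 (Data).** The tuples $(S_i,A_i,C_i,S_i')_{i\le n}$ are i.i.d., with $(S_i,A_i)\sim\mu$, $C_i=c(S_i,A_i)$ and $S_i'\sim P(S_i,A_i)$.

**Assumption 3.2 (Concentrability).** Every admissible $\nu$ satisfies $\nu\le C\mu$ pointwise.

**Assumption 3.3 (Completeness).** If $f\in\mathcal F$, then $\mathcal Tf\in\mathcal F$ and the targets of $f$ lie in $[0,1]$.

Since $\mathcal F$ is finite, completeness gives $q^\star\in\mathcal F$. These are the assumptions of Ayoub et al. (2024), with the range of the targets made explicit. Let $\mathfrak I(\gamma,C,N,v)$ be the set of instances with $\log|\mathcal F|\le N$ and $\bar v^\star\le v$. Put
$$\varepsilon=\frac{CN}{n},\qquad \varepsilon_\delta=\frac{C(N+\log(1/\delta))}{n}.$$

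**Research question.** Let $g_k=\bar v^{\pi_{f_k}}-\bar v^\star$ be the suboptimality gap of the $k$th iterate. For log-loss, Ayoub et al. (2024, Theorem B.1) prove that, with probability at least $1-\delta$,
$$g_k\lesssim H^2\sqrt{\bar v^\star\varepsilon_\delta}+H^4\varepsilon_\delta+H\gamma^{k/2}.\tag{1}$$
We ask whether any loss does better than (1), and which losses do as well.

**Additional notation.** The symbol $\lesssim$ hides an absolute constant. We write $K$ for a sufficiently large absolute constant and $\kappa>0$ for a sufficiently small one. The lower bounds assume
$$\gamma\ge\tfrac12,\qquad C\ge K\log H,\qquad N\ge K\log H,\qquad n\ge H^4CN.\tag{2}$$
For smaller $n$, the bound (1) is vacuous. The squared Hellinger distance between Bernoulli laws is
$$\mathrm{hel}^2(p,p')=\tfrac12(\sqrt p-\sqrt{p'})^2+\tfrac12(\sqrt{1-p}-\sqrt{1-p'})^2.$$

## 4 Fitted Q-Iteration with an Arbitrary Loss

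**Definition 4.1.** A *loss* is a function $\ell:[0,1]^2\to[0,\infty]$ of a prediction $y$ and a target $t$ with three properties:

- $\ell(y,t)=0$ exactly when $y=t$;
- $\ell(y,t)<\infty$ when $0<y<1$;
- $\ell(\cdot,t)$ is nonincreasing on $[0,t]$ and nondecreasing on $[t,1]$.

Examples are the squared, absolute, Huber, quantile and expectile losses. Log-loss qualifies after subtracting its value at $y=t$, which changes no minimizer.

**Definition 4.2.** A *run* of FQI is a sequence $f_0,f_1,\dots$ in $\mathcal F$ such that, for each $k\ge1$ and some loss $\ell_k$,
$$f_k\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{i=1}^n\ell_k\big(f(S_i,A_i),\,C_i+\gamma f_{k-1}^\wedge(S_i')\big).$$
It is an *$\ell$-run* if $\ell_k=\ell$ for all $k$.

The initialization, the losses and the tie-breaking are unrestricted. They may depend on the data and even on the true MDP.

We also study the *smooth proper losses*, whose expectation is minimized at the mean target. These are
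$$\ell_w(y,t)=\int_t^y(z-t)\,w(z)\,dz,$$
where the *curvature* $w:(0,1)\to(0,\infty)$ is continuous and $\int_0^1z(1-z)w(z)\,dz<\infty$. Squared loss has constant curvature, and log-loss has $w(z)=1/(z(1-z))$.

## 5 Theoretical Results

Our main result says that no choice of losses improves (1).

**Theorem 5.1.** Assume (2) and let $v\in[0,1]$. There is a two-action instance in $\mathfrak I(\gamma,C,N,v)$ on which, with probability at least $0.9$, every run of FQI satisfies
$$g_k\ \ge\ \kappa\left(H^2\sqrt{\frac{vCN}{n}}+\frac{H^4CN}{n}\right)\qquad\text{for all }k\ge13H.$$

So on zero-cost problems, FQI with the best loss needs $\Theta(H^4CN/g)$ samples to reach a small gap $g$. For small $v$, including $v=0$, the theorem also holds with constant $C$ (Remark B.5).

To compare individual losses, define for $v\in(0,1]$
$$\Phi_w(v)=\sup_{0<\tau<1}\tau(1-\tau)w(\tau)\ \cdot\ \sup_{0<y<1}\frac{\min\{1,v/y\}}{w(y)}\ \in(0,\infty].$$
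The first factor measures how much empirical loss can be saved by fitting noise. The second measures how large a decision error this saving can offset.

**Theorem 5.2.** Let $\ell_w$ be a smooth proper loss and let $v\in(0,1]$.

(a) On every instance in $\mathfrak I(\gamma,C,N,v)$, with probability at least $1-\delta$, every $\ell_w$-run satisfies, for all $k$,
$$g_k\lesssim H^2\sqrt{\Phi_w(v)\,\varepsilon_\delta}+H^4\varepsilon_\delta\,\frac{\Phi_w(v)}{v}+H\gamma^{k/2}.$$

(b) Fix $\gamma,C,N$ as in (2) and $0<\phi<\Phi_w(v)$. For every sufficiently large $n$, there is an instance in $\mathfrak I(\gamma,C,N,v)$ on which, with probability at least $0.9$, every $\ell_w$-run has $g_k\ge\kappa H^2\sqrt{\phi\,\varepsilon}$ for all $k\ge13H$.

The constants do not depend on $w$. Thus $\Phi_w$ gives the leading term for every smooth proper loss.

**Corollary 5.3.** A smooth proper loss satisfies (1) on all instances, with a constant that may depend on the loss, if and only if there are $b_1,b_2\in(0,\infty)$ such that
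$$\frac{b_1}{y}\le w(y)\le\frac{b_2}{y(1-y)}\qquad\text{for all }y\in(0,1).$$

The Poisson loss, with $w(y)=1/y$, qualifies. Among losses with $w(y)=w(1-y)$, only those whose curvature is within constant factors of that of log-loss qualify. Steeper losses are worse: if $y(1-y)w(y)$ is unbounded, then $\Phi_w=\infty$ and even a uniform $n^{-1/2}$ rate fails.

Between squared loss and log-loss, we obtain the rate throughout the range (2).

**Corollary 5.4.** Let $w(y)=(y(1-y))^{-\alpha}$ with $\alpha\in[0,1]$. Assume (2), let $v\in[0,1]$, and put (with $0^0=1$)
$$\Gamma_\alpha=H^2\sqrt{v^\alpha\varepsilon}+(H^4\varepsilon)^{1/(2-\alpha)}.$$
On every instance in $\mathfrak I(\gamma,C,N,v)$, with probability at least $0.9$, all $\ell_w$-runs have $\limsup_k g_k\lesssim\Gamma_\alpha$. On some instance in this set, with probability at least $0.9$, they all have $g_k\ge\kappa\Gamma_\alpha$ for $k\ge13H$.

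### 5.1 Proof Sketch

We outline the proof of Theorem 5.1. Complete proofs of all results are in Appendices B and C.

**Step 1: A harmful sequence of small errors.** At a state of value $V$, the sample size permits regression errors of size $\sqrt{V\varepsilon}$. On a two-state cycle, such errors build up to an oscillation of amplitude $H\sqrt{V\varepsilon}$. The oscillation can make a greedy policy move to a state whose value is larger by that amount, so $\sqrt V$ grows by $H\sqrt\varepsilon$ per move. After $H$ moves, $\sqrt V$ has grown by $H^2\sqrt\varepsilon$. Squaring gives both terms of the bound.

**Step 2: Making every loss accept the errors.** Predicting $z$ for a target $\tau$ costs $\ell(z,\tau)$, about which we know almost nothing. We therefore offset it with copies of the same quantity.

Add two noisy states with mean targets $z$ and $\tau$. Half of the targets at the first state equal $\tau$. The other half are statistically close to the targets at the second state. Exchanging the two predictions removes many copies of $\ell(z,\tau)$. Its other effect depends on two differences of sample counts, and among many such couples every combination of signs occurs. So for every loss, some set of exchanges lowers the empirical loss.

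**Step 3: Enforcing the order.** The class offers these exchanges only together with the errors of Step 1. Each function also stores its position in the error sequence at states where no loss is evaluated. The position enters the next targets, and a candidate that misreads it pays more than the exact Bellman update does.

## 6 Related Works

**Small-cost bounds.** Foster and Krishnamurthy (2021) obtained small-cost bounds from log-loss in contextual bandits. Wang et al. (2023) obtained them in RL with distributional methods, and Ayoub et al. (2024) for FQI. Wang et al. (2024) and Ayoub et al. (2025) give further upper bounds and one-step separations between particular losses. The idea of letting a noisy input pay for an error elsewhere comes from the squared-loss example of Foster and Krishnamurthy (2021, Theorem 2). The exchange in Step 2 makes it independent of the loss. Theorem 5.2(a) uses the Hellinger contraction of Ayoub et al. (2024).

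**Lower bounds for FQI.** Adversarial errors in value iteration can be amplified by $H^2$ (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Xi and Xie (2026, Theorem 6) show that sampling noise can sustain a cycle of least-squares FQI under completeness, from every initialization. This gives a sample complexity of $\Omega(H^4\log(1/\delta)/g^2)$ and matches the horizon dependence in Chen and Jiang (2019). It is the closest earlier result, and our instance also cycles. We cover all losses simultaneously, obtain the sharp dependence on $\bar v^\star$, $C$ and $\log|\mathcal F|$, and establish the $H^4/n$ term at zero cost. Xie and Jiang (2020, Appendix C) observed that values at unsampled states can drive the targets of FQI, which we use in Step 3.

**Proper losses.** The representation by a curvature is classical (Savage, 1971), and the losses of Corollary 5.4 belong to the beta family of Buja et al. (2005). The upper inequality in Corollary 5.3 is the condition for mixability (Vovk, 1998; van Erven et al., 2012).

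## 7 Conclusions

Log-loss is worst-case optimal for FQI, and the analysis of Ayoub et al. (2024) is tight in both statistical terms. A better guarantee needs a change other than the loss. Nonstationary output policies and Bellman residual minimization are two changes known to improve the horizon dependence (Scherrer and Lesner, 2012; Xie and Jiang, 2020).

Our instances use a purpose-built class and data from states that no policy reaches. It remains open whether the same rates are forced for logit classes or for data logged along trajectories. Losses that depend on the state, or that score a predicted distribution, are outside Definition 4.1.

## References

- Ayoub, A., Wang, K., Liu, V., Robertson, S., McInerney, J., Liang, D., Kallus, N., and Szepesvári, C. Switching the loss reduces the cost in batch reinforcement learning. *ICML*, 2024.
- Ayoub, A., Szepesvári, D., Bakhtiari, A., Szepesvári, C., and Schuurmans, D. Rectifying regression in reinforcement learning. arXiv:2510.00885, 2025.
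- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Buja, A., Stuetzle, W., and Shen, Y. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, 2005.
- Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- Ernst, D., Geurts, P., and Wehenkel, L. Tree-based batch mode reinforcement learning. *JMLR*, 2005.
- Foster, D. and Krishnamurthy, A. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- Savage, L. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.
- van Erven, T., Reid, M., and Williamson, R. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.
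- Vovk, V. A game of prediction with expert advice. *JCSS*, 1998.
- Wang, K., Zhou, K., Wu, R., Kallus, N., and Sun, W. The benefits of being distributional: Small-loss bounds for reinforcement learning. *NeurIPS*, 2023.
- Wang, K., Kallus, N., and Sun, W. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.
- Xi, S. and Xie, T. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- Xie, T. and Jiang, N. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.

## A Preliminary results

### A.1 Some basic inequalities

**Lemma A.1.**

(i) If $0<p<1$, then $\mathrm{hel}^2(p,p')\le(p-p')^2/(2p(1-p))$.

(ii) If $p\ne p'$ lie in $[0,3/4]$, then $\mathrm{hel}^2(p,p')\le(p-p')^2/\max\{p,p'\}$.

(iii) For bounded nonnegative random variables $W,X,X'$,
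$$\Big(\sqrt{\mathbb E[W+X]}-\sqrt{\mathbb E[W+X']}\Big)^2\le\mathbb E\big(\sqrt X-\sqrt{X'}\big)^2.$$

*Proof.* Parts (i) and (ii) follow from
$$\mathrm{hel}^2(p,p')=\frac{(p-p')^2}{2}\left[\frac1{(\sqrt p+\sqrt{p'})^2}+\frac1{(\sqrt{1-p}+\sqrt{1-p'})^2}\right].$$
Part (iii) is the reverse triangle inequality for $(\sqrt W,\sqrt X)$ and $(\sqrt W,\sqrt{X'})$ in $L^2$. ∎

### A.2 Sample counts

**Lemma A.2.** Consider the counts of disjoint categories in $n$ i.i.d. draws.

(i) If two categories have probabilities $p$ and $2p+b$ with $b>0$, then the second count exceeds the first with probability at least $1-3/(nb)$.

(ii) Suppose the categories have total probability $p\le0.01$. Then any event about their counts is at most three times as likely as it is for independent Poisson counts with the same means.

*Proof.* In (i), the difference of the counts has mean $n(p+b)$ and variance at most $3n(p+b)$. Apply Chebyshev's inequality.

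In (ii), the likelihood ratio at counts with sum $k$ is
$$\frac{n!\,e^n}{n^n}\ \mathbb P\big(\mathrm{Poisson}(n(1-p))=n-k\big).$$
By Stirling's formula, this is at most $e\sqrt n\cdot(n(1-p))^{-1/2}\le3$. ∎

## B Proof of Theorem 5.1

The theorem follows from two propositions, which we state first. One constructs a sequence of approximate Bellman updates. The other makes FQI follow it.

**Definition B.1.** A *script* of length $J\ge2$ consists of:

- a deterministic two-action MDP with normalized costs, a cost-free absorbing state $\bot$ and an initial distribution;
- a measure $\mu_0$ of mass at most $1/4$ on its set $\mathcal X$ of state-action pairs, with $\nu\le C\mu_0$ for all admissible $\nu$;
- functions $u_0=q^\star,u_1,u_2,\ldots:\mathcal X\to[0,1]$ that vanish at $\bot$.

We require that $u_{j+2}=u_j$ for $j\ge J$, that $\mathcal T^Ju_j=q^\star$ for all $j$, and that all $\mathcal T^ku_j$ with $k\ge0$ have targets in $[0,1]$.

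Let $I=\{0,\dots,J+1\}$. Put $j^+=j+1$, except that $(J+1)^+=J$. Then $u_{j^+}=u_{j+1}$ and $j^+\ne0$ for all $j\in I$. The *error* of step $j$ under a loss $\ell$ is
$$\mathcal E_j(\ell)=\sum_{x\in\mathcal X}\mu_0(x)\,\ell\big(u_{j+1}(x),\mathcal Tu_j(x)\big).$$

**Proposition B.2.** Assume (2). Let $y\ge0$, $\Lambda>0$, $y+2\Lambda\le1$ and $r\in(0,1]$. There is a script with $J=\lceil6H\rceil$, $|\mathcal X|\le30H$, $\mu_0\ge r/(2HC)$ pointwise and $\bar v^\star\le ry$, which has the following properties.

(a) Every policy greedy for $u_J$ or $u_{J+1}$ has gap at least $r\Lambda/256$.

(b) There are an integer $R\le5\sqrt{\log_2H}$ and numbers $y_i\in(y,y+\Lambda]$ and $d_i>0$ such that, for an absolute constant $K_0$,
$$\frac{d_i^2}{y_i}\le K_0\,2^{-i}\,\frac{\Lambda^2}{H^4(y+\Lambda)}\qquad(1\le i\le R).\tag{3}$$
For each $j$, the functions $u_{j+1}$ and $\mathcal Tu_j$ differ only on $R$ sets, called *faults*. Each fault has $\mu_0$-mass at most $r/C$, and both functions are constant on it.

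- On fault $i<R$, both values are within $(y_i-y)/2$ of $y_i$, and $0<\mathcal Tu_j-u_{j+1}\le d_i\le y_i/4$.
- On fault $R$, we have $\mathcal Tu_j=y$ and $u_{j+1}=y+d_R=y_R$.

The next definition collects the parameters of the noisy states in Step 2. Fix $c_0\in[0,1-\gamma]$ and let $U=[c_0,c_0+\gamma]$.

**Definition B.3.** A *bait* consists of an integer $m$, a mass $\beta>0$, probabilities $p,p'$, and numbers $b^0_j,b^1_j\in U$ for $j\in I$. Put
$$\tau_j=(1-p)b_j^0+p\,b_j^1,\qquad z_j=\tau_j+\tfrac12(p'-p)(b^1_j-b^0_j).$$
We require $0<z_j<1$, $n\beta\ge8$ and $n\beta\,\mathrm{hel}^2(p,p')\le1/128$.

**Proposition B.4.** Take a script and baits indexed by $i=1,\dots,B$. Suppose that
$$m_i\ge1024\,i,\qquad\sum_im_i\beta_i\le10^{-3},\qquad n\min_x\mu_0(x)\ge100|\mathcal X|,\qquad n\ge10^6B^2(J+2)^2.\tag{4}$$
By adding unreachable states, one obtains an instance with concentrability $C$ and
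$$|\mathcal F|\le(J+2)\big(2^{\sum_im_i}+J\big)$$
on which the following holds with probability at least $0.9$. In every run whose losses all satisfy
$$\mathcal E_j(\ell)<\frac1{128}\sum_{i=1}^Bm_i\beta_i\,\ell(z_{i,j},\tau_{i,j})\qquad\text{for all }j\in I,\tag{5}$$
the restriction of $f_k$ to $\mathcal X$ is $u_J$ or $u_{J+1}$ for all $k\ge2J$.

*Proof of Theorem 5.1.* Let $\kappa_0\le1/64$ be a small absolute constant. Apply Proposition B.2 with
$$r=1,\qquad y=v/16,\qquad\Lambda=\kappa_0\big(H^2\sqrt{v\varepsilon}+H^4\varepsilon\big).$$
Since $H^4\varepsilon\le1$, we have $\Lambda\le1/32$ and $y_i\le1/8$. Also $\Lambda^2\le2\kappa_0^2H^4\varepsilon(v+H^4\varepsilon)$ and $y+\Lambda\ge\kappa_0(v+H^4\varepsilon)$. So (3) gives
$$d_i^2/y_i\le2K_0\kappa_0\,2^{-i}\varepsilon.\tag{6}$$

Use $c_0=0$ and one bait per fault, with
$$m_i=\lceil2^{-i-1}N\rceil+1024\,i,\qquad\beta_i=\frac{256}{Cm_i},\qquad b^0_{i,j}=0.$$
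Let $t_{i,j}$ be the value of $\mathcal Tu_j$ on fault $i$.

- For $i<R$, take $p_i=4y_i$, $p_i'=4y_i-16d_i\ge0$ and $b^1_{i,j}=t_{i,j}/p_i\le1/2$. Then $\tau_{i,j}=t_{i,j}$. Since $t_{i,j}\ge y_i/2$, we have $0<z_{i,j}=t_{i,j}(1-2d_i/y_i)\le t_{i,j}-d_i$.
- For $i=R$, take $p_R=2y$, $p_R'=2y+4d_R$ and $b^1_{R,j}=1/2$. Then $\tau_{R,j}=y$ and $z_{R,j}=y+d_R$.

For large $K$, we have $\sum_im_i\le N/2+1025R^2\le N$. Hence $8\le n\beta_i\le2^{i+9}/\varepsilon$. Lemma A.1(ii) gives $\mathrm{hel}^2(p_i,p_i')\le64d_i^2/y_i$ in both cases. By (6), these are valid baits once $\kappa_0$ is small enough. Next, $\sum_im_i\beta_i=256R/C$ and $J+2\le8H$. So (2), with $K$ large, implies (4) and $\log|\mathcal F|\le N$.

On fault $i$, the target is $\tau_{i,j}$ and the value of $u_{j+1}$ lies between $\tau_{i,j}$ and $z_{i,j}$. By monotonicity, every loss satisfies
$$\mathcal E_j(\ell)\le\frac1C\sum_i\ell(z_{i,j},\tau_{i,j}).$$
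This bound is finite and positive, and it equals half the right side of (5). Thus (5) holds for every loss. Since $2J\le13H$, Propositions B.4 and B.2(a) give $g_k\ge\Lambda/256$ for all $k\ge13H$. ∎

### B.1 Constructing the script: Proof of Proposition B.2

**Scales.** Let $L$ be the largest integer with $L\le2\sqrt{\log_2H}+2$ and $8^{L+1}\le H$, or $L=0$ if $H<8$. Put $\rho_i=2^{-i^2}$ and $y_i=y+\rho_i\Lambda$ for $0\le i\le L$. For $1\le i\le L$, put
$$a_i=\frac{2^{i+3}\rho_{i-1}\Lambda}{H},\qquad d_i=\frac{3a_i}{H}.$$
Then $a_i=2^{3i+2}\rho_i\Lambda/H\le(y_i-y)/2$. Also $d_i\le y_i/4$, because $H\ge64$ when $L\ge1$. Finally, let $R=L+1$, $y_R=y_L$ and $d_R=\rho_L\Lambda$.

To check (3), use $y_i\ge\rho_i(y+\Lambda)$ for $i\le L$. This gives
$$\frac{d_i^2}{y_i}\le576\cdot2^{-i^2+6i-2}\,\frac{\Lambda^2}{H^4(y+\Lambda)}\quad(1\le i\le L),\qquad\frac{d_R^2}{y_R}\le\rho_L\frac{\Lambda^2}{y+\Lambda}.$$
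The first bound suffices since $-i^2+7i$ is bounded above. For the second, once $H$ exceeds an absolute constant we have $(L-1)^2\ge4\log_2H$, so $2^L\rho_L\le H^{-4}$. For smaller $H$ we have $2^L\rho_L\le1\lesssim H^{-4}$.

**Cycles.** For $1\le i\le L$, create two states $o_{i,+}$ and $o_{i,-}$. At either state, action 1 costs $y_i$ and leads to $\bot$. Action 2 costs $(1-\gamma)(y_i+a_i)$ and leads to the other state. Both states have optimal value $y_i$.

**Ladders.** Define $y_L=V_1<\dots<V_{\bar h}=y_0$ by cutting each interval $[y_i,y_{i-1}]$, $1\le i\le L$, into $\lceil2^{-i}H\rceil$ equal parts. Then $\bar h-1\le2H$. For $h\ge2$, let $i(h)$ be the index $i$ with $V_h\in(y_i,y_{i-1}]$. By construction,
$$V_h-V_{h-1}\le a_{i(h)}/8.\tag{7}$$

Let $G=\lceil H\rceil$. Create states $s_{h,\sigma}$ for $2-G\le h\le\bar h$ and $\sigma\in\{+,-\}$, with the following actions.

| State | Action | Cost | Next state |
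|---|---|---|---|
| $s_{h,\sigma}$, $h\le0$ | 1 | $(1-\gamma)y$ | $s_{h+1,\sigma}$ |
| $s_{1,\sigma}$ | 1 | $y$ | $\bot$ |
| $s_{h,\sigma}$, $h\ge2$ | 1 | $V_h-\gamma y_{i(h)}$ | $o_{i(h),\sigma}$ |
| $s_{h,\sigma}$, $h<\bar h$ | 2 | $(1-\gamma)y$ | $s_{h+1,\sigma}$ |
| $s_{\bar h,\sigma}$ | 2 | $y+\Lambda/2$ | $\bot$ |

Every trajectory costs at most $y+2\Lambda\le1$. The initial distribution spreads mass $r$ uniformly over the $2G$ ladder states with $h\le1$, and puts the rest on $\bot$. From those ladder states, always taking action 1 costs $y$. So $\bar v^\star\le ry$.

**Coverage.** At a given time, the position on a ladder determines the initial state. So each ladder state has probability at most $r/(2G)$ under every policy. Give $\mu_0$-mass $r/(GC)$ to each ladder pair, $r/C$ to each cycle pair and $1/C$ to each pair at $\bot$. Then $\nu\le C\mu_0$ for all admissible $\nu$. There are at most $12G$ ladder pairs. Hence $|\mathcal X|\le30H$, and the total mass is at most $(4L+14)/C\le1/4$.

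**The sequence.** Let $\sigma_j$ be the sign of $(-1)^j$, and let $a_{i,j}=a_i\min\{1,j/H\}$. Starting from $u_0=q^\star$, set $u_{j+1}=\mathcal Tu_j$, except that
$$u_{j+1}(o_{i,\sigma_{j+1}},2)=y_i-a_{i,j+1}\quad(1\le i\le L),\qquad u_{j+1}(s_{1,\pm},1)=V_1.$$
These are faults $1,\dots,L$ and fault $R$. By induction,
$$u_j^\wedge(o_{i,\sigma_j})=y_i-a_{i,j},\qquad u_j^\wedge(o_{i,-\sigma_j})=y_i.\tag{8}$$
So on fault $i\le L$, we have $\mathcal Tu_j=y_i+a_i/H-\gamma a_{i,j}$. This exceeds $u_{j+1}$ by
$$a_i/H+(a_{i,j+1}-a_{i,j})+a_{i,j}/H\in(0,d_i],$$
and both values are within $a_i$ of $y_i$. Fault $R$ has mass $2r/(GC)\le r/C$ and the stated values. This proves (b).

**The script conditions.** Consider the functions with values in $[0,y+2\Lambda]$ that vanish at $\bot$ and equal $y_i$ at $(o_{i,\pm},1)$. Their targets lie in $[0,y+2\Lambda]$. This set is preserved by $\mathcal T$ and contains every $u_j$, so the condition on targets holds.

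If $f^\wedge=y_i-D$ at one state of cycle $i$, then $(\mathcal Tf)^\wedge=y_i-(\gamma D-a_i/H)_+$ at the other. So $(\mathcal T^ku_j)^\wedge=v^\star$ on the cycles for $k\ge G$. Each ladder is acyclic and has $G-1+\bar h$ states. Since $2G-1+\bar h\le J$, we get $\mathcal T^Ju_j=q^\star$. In the same way, $u_j$ has period two on the cycles for $j\ge G$, and hence everywhere for $j\ge J$.

**The greedy policy.** Let $j\ge J$ and $\sigma=\sigma_j$. By (8) and the definition of fault $R$,
$$u_j(s_{h,\sigma},1)=V_h\quad(h\ge1),\qquad u_{j-1}(s_{h,\sigma},1)=V_h-\gamma a_{i(h)}\quad(h\ge2).$$
For $1\le h<\bar h$, using (7) and $\gamma^2\ge1/4$,
$$u_j(s_{h,\sigma},2)\le(1-\gamma)y+\gamma\,u_{j-1}(s_{h+1,\sigma},1)\le V_{h+1}-\gamma^2a_{i(h+1)}<V_h.$$
At the top, $u_j(s_{\bar h,\sigma},2)=y+\Lambda/2<V_{\bar h}$.

So on ladder $\sigma$, the greedy policy reaches the top within $3H$ steps and takes action 2 there. Its cost is at least $y+\gamma^{3H}\Lambda/2$, while the optimal cost is at most $y$. This ladder has initial mass $r/2$, and $\gamma^H\ge1/4$. The gap is therefore at least $r\Lambda/256$, which proves (a). ∎

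### B.2 Making FQI follow the script: Proof of Proposition B.4

**New states.** We add three kinds of states. At each of them the two actions are identical, all functions take equal values on both actions, and $\mu$ charges only action 1.

A *key* carries a message $t_j\in U$ for each $j\in I$. It costs $(t_0-c_0)/\gamma$, leads to $\bot$ and has $\mu$-mass zero. A function *writes $j$* if it equals $(t_j-c_0)/\gamma$ at every key. All other new states cost $c_0$ and lead to keys. So if $f$ writes $j$, a transition to a key has that key's message $t_j$ as its target.

Bait $i$ has three keys, labelled $0$, $1$ and $*$, with messages $b^0_{i,j}$, $b^1_{i,j}$ and $\tau_{i,j}$. It also has $m_i$ *couples* of states $(\mathsf a,\mathsf b)$:

| State | $\mu$-mass | To key $0$ | To key $1$ | To key $*$ | Mean of message $j$ |
|---|---|---|---|---|---|
| $\mathsf a$ | $2\beta_i$ | $(1-p_i')/2$ | $p_i'/2$ | $1/2$ | $z_{i,j}$ |
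| $\mathsf b$ | $\beta_i$ | $1-p_i$ | $p_i$ | $0$ | $\tau_{i,j}$ |

Finally, bait $i$ has one *reader* for each $\omega\in\{1,\dots,5\}^I$. The reader leads to its own key, whose $j$th message is entry number $\omega_j$ of the list
$$\big(b^0_{i,j},\ b^1_{i,j},\ \tau_{i,j},\ c_0,\ c_0+\gamma\big).$$
The readers of bait $i$ share the mass $25\big(6m_i\beta_i+1/(100B)\big)$ equally.

Put $\mu=\mu_0$ on $\mathcal X$. By (4), the mass assigned so far is below $2/3$. Split the remainder equally between the two pairs at $\bot$. Costs remain normalized. The new states are unreachable, so concentrability and policy values are unchanged.

**The class.** A function *reads $j$* if, at every reader, it equals the $j$th message of that reader's key. The last two entries of the list ensure that no function reads, or writes, two different indices.

For $j\in I$ and a set $\xi$ of couples, define $f_{j,\xi}$ as follows:

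- it equals $u_{j^+}$ on $\mathcal X$, reads $j$ and writes $j^+$;
- on a couple $(\mathsf a,\mathsf b)$ of bait $i$, it equals $(z_{i,j},\tau_{i,j})$, with the two values exchanged if the couple is in $\xi$.

Let $\mathcal F$ consist of these functions and their *backups* $\mathcal T^kf_{j,\xi}$, $k\ge1$.

No transition leads to a couple, so backups do not depend on $\xi$. Every backup writes $0$. It reads $j^+$ if $k=1$ and reads $0$ if $k\ge2$. On the couples, it takes the unexchanged values for the index it reads. Also $\mathcal T^Jf_{j,\xi}=q^\star$. Hence Assumption 3.3 holds, and $\mathcal F$ has the stated size.

**The event.** Let $n_x$ count the samples at $x\in\mathcal X$, and let $n_i$ count the samples at the couples of bait $i$. For a couple and $e\in\{0,1\}$, let $\Delta_e$ be the number of transitions from $\mathsf a$ to key $e$ minus the number from $\mathsf b$ to key $e$. Let $n_*$ be the number of transitions from $\mathsf a$ to key $*$. We intersect three events, none of which involves a loss.

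*(E1) For every $x\in\mathcal X$ not at $\bot$, we have $0<n_x<2n\mu_0(x)$.*

By Chebyshev's inequality and (4), this fails with probability at most $\sum_x1/(n\mu_0(x))\le0.01$.

*(E2) For every $i$, all $j\ne j'$ and each value of $(\omega_j,\omega_{j'})$, the readers of bait $i$ with that value receive more than $n_i$ samples.*

These readers have mass $2(3m_i\beta_i)+1/(100B)$. By Lemma A.2(i), the failure probability is at most $25B(J+2)^2\cdot300B/n\le0.01$.

*(E3) For every $i$ and each closed quadrant of $\mathbb R^2$, at least $m_i/32$ couples of bait $i$ have $(\Delta_0,\Delta_1)$ in that quadrant and $n_*\ge n\beta_i/2$.*

First suppose that the transition counts are independent Poisson variables. Consider the vector of counts from $\mathsf a$ to keys $0,1$, and the same vector for $\mathsf b$. Their laws have Hellinger affinity $\exp(-n\beta_i\,\mathrm{hel}^2(p_i,p_i'))$. So their total variation distance is at most
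$$\sqrt{2n\beta_i\,\mathrm{hel}^2(p_i,p_i')}\le1/8.$$
If the two laws were equal, $\Delta_0$ and $\Delta_1$ would be independent and symmetric, and each closed quadrant would have probability at least $1/4$. Each therefore has probability at least $1/8$.

Independently, $n_*\ge n\beta_i/2$ with probability at least $1/2$, by Chebyshev's inequality and $n\beta_i\ge8$. So each couple qualifies with probability at least $1/16$. By the Chernoff bound, fewer than $m_i/32$ qualify with probability at most $e^{-m_i/128}$. Lemma A.2(ii) now bounds the true failure probability of (E3) by $12\sum_ie^{-8i}\le0.01$.

From now on we work on the intersection of the three events, which has probability at least $0.97$.

**One iteration.** Fix a loss $\ell$ satisfying (5). Let the current iterate $f$ write $j$, and let $\widehat L$ be the empirical loss against its targets. The function $\mathcal Tf$ reads $j$. It has zero loss on $\mathcal X$ and on the readers, where transitions are deterministic. Its loss on the couples is finite, because a $[0,1]$-valued target with mean $0$ or $1$ is constant.

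*Claim 1: every minimizer reads $j$.*

Let $\lambda_i\in(0,\infty]$ be the maximum of $\ell(e,t)$ over the endpoints $e$ of $U$ and over $t\in\{b^0_{i,j},b^1_{i,j},\tau_{i,j}\}$. The values of $\mathcal Tf$ on the couples lie in $U$. So monotonicity gives $\widehat L(\mathcal Tf)\le\sum_in_i\lambda_i$ when the $\lambda_i$ are finite.

Take a function that reads $j'\ne j$. Consider the readers of bait $i$ at which $\omega_j$ selects the maximizing $t$ and $\omega_{j'}$ selects the maximizing $e$. The function pays $\lambda_i$ on each sample there, and by (E2) there are more than $n_i$ such samples. Its loss is therefore infinite or larger than $\sum_in_i\lambda_i$. In both cases it exceeds $\widehat L(\mathcal Tf)$.

*Claim 2: if $f=u_j$ on $\mathcal X$, then $\widehat L(f_{j,\xi})<\widehat L(\mathcal Tf)$ for some $\xi$.*

Fix a bait and drop the indices $i,j$. Put $Z_e=\ell(z,b^e)-\ell(\tau,b^e)$. Exchanging the values on one couple lowers the empirical loss by
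$$n_*\,\ell(z,\tau)+\Delta_0Z_0+\Delta_1Z_1.$$
Choose the quadrant in which $\Delta_e\ge0$ if $Z_e\ge0$, and $\Delta_e\le0$ otherwise. Put into $\xi$ the couples that (E3) provides for this quadrant. For these couples, the last two terms are nonnegative.

The value $Z_e=-\infty$ can occur only if $\tau\in\{0,1\}$ and $b^e\ne\tau$. Then $\mathsf b$ never leads to key $e$, and $\Delta_e\le0$ means that no sample from $\mathsf a$ did either. So that term is absent.

Doing this for every bait lowers the loss by at least $\frac n{64}\sum_im_i\beta_i\,\ell(z_{i,j},\tau_{i,j})$. On the readers, $f_{j,\xi}$ has zero loss. On $\mathcal X$, its loss is at most $2n\mathcal E_j(\ell)$ by (E1). Condition (5) now gives the claim.

**The whole run.** Suppose that $f$ writes $j\ne0$. Then $f=u_j$ on $\mathcal X$, and the only members of $\mathcal F$ that read $j$ are $\mathcal Tf$ and the $f_{j,\xi}$. By the two claims, the next iterate is some $f_{j,\xi}$. It equals $u_{j^+}$ on $\mathcal X$ and writes $j^+$.

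Suppose instead that $f$ writes $0$, so that $f$ is a backup. The backups that read $0$ agree outside $\mathcal X$. By (E1), $\mathcal Tf$ is the only one of them with zero loss on $\mathcal X$. So the next iterate is $\mathcal Tf$ or some $f_{0,\xi}$. If $f=q^\star$, Claim 2 excludes the first option.

A backup reaches $q^\star$ after at most $J-1$ exact updates. So by iteration $J$, the run has reached a function that writes a nonzero index. It then advances one step of the script per iteration. From iteration $2J$ on, it equals $u_J$ or $u_{J+1}$ on $\mathcal X$. ∎

**Remark B.5 (Constant concentrability).** Suppose that $6\le C<C'$, that (2) holds with $C'$ in place of $C$, and that $v\le C/C'$. Build the instance of Theorem 5.1 for $C'$ and $v'=vC'/C$. Multiply $\eta_1$ by $C/C'$ and put the remaining initial mass on $\bot$. Since $\mu(\bot,a)\ge1/6$, the new instance lies in $\mathfrak I(\gamma,C,N,v)$. The runs are unchanged, and each gap is multiplied by $C/C'$. This gives the conclusion of Theorem 5.1 for $C$ and $v$.

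## C Proof of Theorem 5.2 and its corollaries

### C.1 The upper bound

We may assume $\Phi_w(v)<\infty$. Scaling $w$ changes neither $\Phi_w$ nor the runs, so let $\sup_\tau\tau(1-\tau)w(\tau)=1$. Put $\lambda=v/\Phi_w(v)$. The definition of $\Phi_w$ gives
$$\frac{\lambda}{v+z}\le w(z)\le\frac1{z(1-z)}.\tag{9}$$
Taking $z=1/2$ shows that $\lambda\le6$.

**Lemma C.1.** Let $Y\in[0,1]$ have mean $q$, and let $y\in[0,1]$. Put $Z=\ell_w(y,Y)-\ell_w(q,Y)$ and $D=\sqrt{v+y}-\sqrt{v+q}$. Then $\mathbb Ee^{-Z/2}\le1-\lambda D^2/48$.

*Proof.* Let $b=\lambda/12\le1/2$ and $w_2(z)=w(z)-b/(v+z)\ge0$. Then $Z=bZ_1+Z_2$, where
$$Z_1=\int_q^y\frac{z-Y}{v+z}\,dz,\qquad Z_2=\int_q^y(z-Y)\,w_2(z)\,dz.$$

With $\theta=\sqrt{(v+y)/(v+q)}$, we have $e^{-Z_1/2}=e^{-(y-q)/2}\theta^{v+Y}$. Convexity gives $\mathbb E\theta^Y\le1+q(\theta-1)\le e^{q(\theta-1)}$, and also $\theta^v\le e^{v(\theta-1)}$. So $\mathbb Ee^{-Z_1/2}\le e^{-D^2/2}$. By Jensen's inequality, $\mathbb Ee^{-bZ_1}\le e^{-bD^2}$.

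The usual mixability calculation shows that $\mathbb Ee^{-Z_2}\le1$. If $q\in\{0,1\}$, then $Y=q$ and $Z_2\ge0$. Otherwise, for $0<y<1$, convexity in $Y$ gives
$$\mathbb Ee^{-Z_2}\le\psi(y):=q\,e^{\int_q^y(1-z)w_2}+(1-q)\,e^{-\int_q^yzw_2}.$$
The derivative $\psi'(y)$ is a nonnegative multiple of $q(1-y)e^{\int_q^yw_2}-(1-q)y$. By (9), this is nonpositive for $y\ge q$ and nonnegative for $y\le q$. So $\psi(y)\le\psi(q)=1$. Fatou's lemma covers $y\in\{0,1\}$.

By Cauchy–Schwarz, $\mathbb Ee^{-Z/2}\le e^{-bD^2/2}\le1-bD^2/4$. ∎

*Proof of Theorem 5.2(a).* Fix $f,f'\in\mathcal F$. By Lemma C.1 and Markov's inequality, $f$ fits the targets of $f'$ at least as well as $\mathcal Tf'$ with probability at most
$$\exp\Big(-\tfrac{n\lambda}{48}\big\|\sqrt{v+f}-\sqrt{v+\mathcal Tf'}\big\|_{2,\mu}^2\Big).$$
Take a union bound over $f,f'$ and use concentrability. With probability at least $1-\delta$, for all $\ell_w$-runs, all $k\ge1$ and all admissible $\nu$,
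$$\big\|\sqrt{v+f_k}-\sqrt{v+\mathcal Tf_{k-1}}\big\|_{2,\nu}\le\zeta:=\sqrt{96\,\varepsilon_\delta/\lambda}.$$

Add $(1-\gamma)v$ to every cost and $v$ to every value function, and mark the results with tildes. This preserves Bellman updates and greedy policies. Let
$$D_k=\sup_{\nu\text{ admissible}}\big\|\tilde f_k^{1/2}-(\tilde q^\star)^{1/2}\big\|_{2,\nu}.$$
Lemma A.1(iii) gives the contraction of Ayoub et al. (2024): at every pair $x$,
$$\big((\tilde{\mathcal T}\tilde f)^{1/2}-(\tilde q^\star)^{1/2}\big)^2(x)\le\gamma\sum_{s'}P(s'|x)\max_{a'}\big(\tilde f^{1/2}-(\tilde q^\star)^{1/2}\big)^2(s',a').$$
Following an admissible distribution by one transition and the maximizing action gives an admissible distribution. Hence $D_k\le\zeta+\sqrt\gamma\,D_{k-1}$. Since $D_0\le1$ and $1/(1-\sqrt\gamma)\le2H$, we get $D_k\le2H\zeta+\gamma^{k/2}$.

Let $\pi=\pi_{f_k}$, let $\pi^\star$ be a deterministic optimal policy, and put $E=|\tilde f_k^{1/2}-(\tilde q^\star)^{1/2}|$. Greediness gives
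$$0\le\tilde q^\star(s,\pi(s))^{1/2}-\tilde v^\star(s)^{1/2}\le E(s,\pi(s))+E(s,\pi^\star(s)).$$
Let $W_h$ be the shifted expected cost of following $\pi$ for $h$ steps and $\pi^\star$ afterwards. Apply Lemma A.1(iii), with the cost of the first $h-1$ steps as the common term. This gives
$$\sqrt{W_h}\le\sqrt{W_{h-1}}+2\gamma^{(h-1)/2}D_k.$$
Summing over $h$ yields $\sqrt{v+\bar v^\pi}\le\sqrt{v+\bar v^\star}+4HD_k$. Since $\bar v^\star\le v$,
$$g_k\le8\sqrt{2v}\,HD_k+16H^2D_k^2.$$
Substitute the bound on $D_k$ and $\zeta^2=96\,\varepsilon_\delta\Phi_w(v)/v$. Because $g_k\le1$, we may assume $H\gamma^{k/2}\le1$, which absorbs the term $H^2\gamma^k$. ∎

### C.2 The lower bound

When the loss is fixed, a single bait suffices.

**Lemma C.2.** Assume (2), and take a script from Proposition B.2 with $nr\ge6000H^2C$. Let $\tau\in(0,1)$ and $\chi=\sqrt{\tau(1-\tau)N/n}$, with $\tau+\chi<1$. Suppose that
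$$\max_{j\in I}\mathcal E_j(\ell_w)<2^{-22}\chi^2\min_{[\tau,\tau+\chi]}w.\tag{10}$$
Then on some instance in $\mathfrak I(\gamma,C,N,ry)$, with probability at least $0.9$, every $\ell_w$-run has $g_k\ge r\Lambda/256$ for all $k\ge13H$.

*Proof.* Take $c_0=(1-\gamma)\tau$ and one bait with
$$m=\lceil N/2\rceil,\quad\beta=\frac1{1000m},\quad p=\tau,\quad p'=\tau+\chi,\quad b_j^0=c_0,\quad b_j^1=c_0+\gamma.$$
Lemma A.1(i) gives $n\beta\,\mathrm{hel}^2(p,p')\le10^{-3}$. The hypotheses also give $n\beta\ge8$, (4) and $\log|\mathcal F|\le N$.

Here $\tau_j=\tau$ and $z_j-\tau=\gamma\chi/2\ge\chi/4$. So $\ell_w(z_j,\tau_j)\ge(\chi^2/32)\min_{[\tau,\tau+\chi]}w$. Since $128\cdot1000\cdot32<2^{22}$, condition (10) implies (5). Apply Propositions B.4 and B.2(a). ∎

*Proof of Theorem 5.2(b).* Choose $\tau,y\in(0,1)$ such that, with $r=\min\{1,v/y\}$,
$$\tau(1-\tau)w(\tau)\,r/w(y)\ge\phi.$$
Apply Proposition B.2 with $\Lambda=\kappa_0H^2\sqrt{\phi\varepsilon}/r$, where $\kappa_0$ is a small absolute constant. Note that $ry\le v$ and that $\Lambda\to0$ as $n\to\infty$.

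For large $n$, continuity gives $w\le2w(y)$ on $[y,y+2\Lambda]$, which contains all fault values. By (3), $\sum_id_i^2\le K_0\Lambda^2/H^4$. Hence
$$\mathcal E_j(\ell_w)\le\frac rC\,w(y)\sum_id_i^2\le K_0\kappa_0^2\,\frac{\phi\,w(y)}{r}\,\frac Nn\le K_0\kappa_0^2\,\chi^2w(\tau).$$
For large $n$, the minimum in (10) is at least $w(\tau)/2$. So Lemma C.2 applies when $\kappa_0$ is small enough, and it gives $g_k\ge\kappa_0H^2\sqrt{\phi\varepsilon}/256$. ∎

### C.3 The corollaries

*Proof of Corollary 5.3.* The two inequalities give $\Phi_w(v)\le(b_2/b_1)v$. Theorem 5.2(a) with $v=\min\{1,\bar v^\star+\varepsilon_\delta\}$ then gives (1).

Conversely, suppose that (1) holds. Fix $\gamma,C,N$ as in (2) and $\delta=0.1$. Compare (1) with Theorem 5.2(b), taking first $k$ and then $n$ large. This gives $\Phi_w(v)\le b\,v$ for all $v\in(0,1]$, with $b<\infty$ independent of $v$. In particular, $b_2=\sup_\tau\tau(1-\tau)w(\tau)$ is finite. Taking $y=v$ in the definition of $\Phi_w$ gives $w(v)\ge b_2/(bv)$. ∎

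*Proof of Corollary 5.4.* Put $v_0=(H^4\varepsilon)^{1/(2-\alpha)}\le1$ and $v_1=\max\{v,v_0\}$. We have $\Phi_w(v_1)\le v_1^\alpha$. The upper bound is Theorem 5.2(a), applied with $v_1$ and $\delta=0.1$.

For the lower bound, apply Proposition B.2 with $r=1$, $y=v/16$ and $\Lambda=\kappa_0\Gamma_\alpha$, where $\kappa_0\le1/64$. All fault values lie in $[0,1/2]$, where $w(z)\le2z^{-\alpha}$.

The loss on fault $i$ is at most $2d_i^2y_i^{-\alpha}$. For $i<R$, this holds because both values are at least $y_i/2$. For $i=R$, it holds because $(z-y)z^{-\alpha}$ is nondecreasing in $z$. By (3),
$$\mathcal E_j(\ell_w)\le\frac{2(y+\Lambda)^{1-\alpha}}{C}\sum_i\frac{d_i^2}{y_i}\le\frac{2K_0\Lambda^2}{CH^4(y+\Lambda)^\alpha}\le8K_0\kappa_0\,\frac Nn.$$
The last step uses $\Lambda^2\le4\kappa_0^2H^4\varepsilon v_1^\alpha$ and $(y+\Lambda)^\alpha\ge\kappa_0v_1^\alpha$.

Since $w\ge1$, condition (10) holds with $\tau=1/2$ when $\kappa_0$ is small enough. Lemma C.2 gives $g_k\ge\kappa_0\Gamma_\alpha/256$. ∎
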